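\documentclass{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Ratios for Constant-Time Weighted Clustering\\ on a Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how well weighted $k$-median and $k$-means can be approximated in a constant number of rounds of the broadcast congested clique, with arbitrary metrics and unrestricted local computation. If every node may be a center, we obtain ratios $2+\eps$ and $4+\eps$. If centers must come from a designated set, we obtain $3+\eps$ and $9+\eps$. The algorithm works for every $k$, opens at most $k$ centers, and succeeds with probability $0.99$. Each node broadcasts $O(\log n)$ bits in total. With point-to-point messages, the same ratios are achieved in constant rounds with high probability. We then show that beating any of the four constants by broadcast takes $\Omega(\log\log n)$ rounds, even with messages of polylogarithmic size. The same lower bound holds for approximating bipartite metric facility location within $3-\eps$.
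\end{abstract}

\section{Introduction}

In the \emph{congested clique} model, $n$ nodes communicate in synchronous rounds, and each pair can exchange $O(\log n)$ bits per round. In the \emph{broadcast} version, a node must send the same message to everyone. Hegeman, Pemmaraju and Sardeshmukh~\cite{HPS} studied optimization problems on a congested clique whose nodes are the points of a metric space, with each node knowing its own row of the distance matrix. They gave a constant-factor approximation for metric facility location (MFL) in $O(\log\log\log n)$ rounds, and in constant rounds for metrics of constant doubling dimension. The 2-ruling set algorithm of Cambus et al.~\cite{CKPU}, used in the reduction of Berns et al.~\cite{BHP}, later gave constant rounds for all metrics.

These results leave two questions. The first is whether a hard bound on the number of centers, as in $k$-median and $k$-means, can be handled equally fast. Bandyapadhyay et al.~\cite{BIPP} give a constant-factor algorithm for $k$-median that takes polylogarithmically many rounds on a congested clique. For Euclidean inputs in the massively parallel model, Cohen-Addad, Kuhn and Parsaeian~\cite{CKP} obtain a constant factor in $O(\log\log n\cdot\log\log\log n)$ rounds, and Czumaj et al.~\cite{CJJLW} recently obtained a large constant factor in constant rounds. We know of no earlier constant-round algorithm for general metrics and all $k$ that has a small ratio, or that achieves any constant ratio with $O(\log n)$-bit broadcasts.

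The second question is how much accuracy must be given up in return for constant time. Sequentially, polynomial time suffices for ratio $1.488$ for MFL~\cite{Li}, $2+\eps$ for $k$-median~\cite{CGLSS} and $5+\eps$ for $k$-means~\cite{Byrka}. A recent preprint reaches $1+2/e+\eps$ for $k$-median~\cite{OAI}. With point-to-point messages, super-constant round lower bounds face a circuit-complexity barrier~\cite{DKO}. The broadcast model has no such barrier, and in that model we answer the question exactly for weighted $k$-median and $k$-means.

\subsection{Main Results}

We consider the objective that sums the $z$-th powers of distances, so $z=1$ is $k$-median and $z=2$ is $k$-means. Let $\beta=2$ if every node may be a center, and $\beta=3$ if centers must come from a designated set. Throughout, $z$ and $\eps$ are constants.

\begin{itemize}
\item We give a constant-round broadcast algorithm that opens at most $k$ centers and, with probability $0.99$, has ratio $\beta^z+\eps$ (Theorem~\ref{thm:upper}). It uses unrestricted local computation. If its last step is replaced by a polynomial-time $\rho$-approximation, all local computation is polynomial and the ratio is $\rho(\beta^z+\eps)$.

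\item In the point-to-point model of~\cite{HPS}, the ratio $\beta^z+\eps$ is achieved in constant rounds with high probability (Theorem~\ref{thm:whp}).

\item Every broadcast algorithm that achieves ratio $\beta^z-\eps$ with constant probability needs $\Omega(\log\log n)$ rounds, even with shared randomness and polylogarithmic message size. A constant number of rounds requires messages of $n^{\Omega(1)}$ bits. The same holds for ratio $3-\eps$ for bipartite MFL with uniform opening costs (Theorem~\ref{thm:lower}). For $\beta=3$ the hard instances have unit-weight clients. For $\beta=2$ they use two different weights.
\end{itemize}

Our algorithm gives each client a random score. The highest-scoring clients form a pool that contains a good solution. The pool has more than $k$ members, but its excess over $k$ is proportional to the number of centers that a good solution can spare. This is what allows $O(1)$ distances per client to determine a good choice of $k$ centers.

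The score builds on the ball values of Mettu and Plaxton~\cite{MP} and on Meyerson's random-order rule~\cite{Mey}. Its two terms correspond to the two opening rules of Czumaj et al.~\cite{CGJKV}, and its form resembles the density-peaks heuristic~\cite{RL}. Truncating neighbor lists at the expense of a few random centers is an idea from coverage problems~\cite{BEM,LWD}. The contrast between centers that are cheap to close and well-separated clusters appears in~\cite{ABS}, and we reroute clients as in the analysis of local search~\cite{Arya}.

The lower bound uses round elimination. The closest earlier work is that of Assadi, Kol and Zhang~\cite{AKZ} on independent sets and matchings, which builds on~\cite{ANRW}. From it we take the design of hiding many independent instances behind a few shared nodes. That design can mislead facilities. It cannot mislead clients, because a few shared facilities adjacent to many clients would themselves be a good solution. We therefore mislead clients with a large number of private decoy facilities. The decoys can later expose everything that they concealed, so we show how to \emph{postpone} the information in a client's first message by one round.

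\subsection{Technical Preliminaries}

\paragraph{Models.}
The nodes have IDs $1,\ldots,n$ and unrestricted local computation. In the broadcast congested clique, each node sends one $B$-bit message to all nodes in each round. Our algorithms have $B=O(\log n)$ and make the solution known to all nodes. Our lower bound only assumes that each node learns whether it is a center.

\paragraph{Clustering problems.}
The input is a metric space $(V,d)$ on the nodes, a weight $w_v\ge0$ for each node, a nonempty set $F\subseteq V$ of \emph{candidates}, and an integer $k\ge1$ known to all. Distances and weights are integers bounded by a polynomial in $n$. Node $v$ knows its weight, whether $v\in F$, and its distances to all nodes. A \emph{client} is a node of positive weight. For a fixed integer $z\ge1$, let
\[
\cost(S)=\sum_{v\text{ a client}}w_v\,d(v,S)^z,\qquad
\OPT_i=\min\{\cost(S): S\subseteq F,\ |S|\le i\},
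\]
with $\OPT_0=\infty$ and $\OPT=\OPT_k$. The \emph{clusters} of $S$ are formed by assigning each client to a nearest center, with ties broken by ID. In bipartite MFL with uniform opening cost $f$, the clients have unit weight and are disjoint from $F$. The goal is to minimize $f|S|+\cost(S)$ over $S\subseteq F$, with $z=1$.

\paragraph{Exponential clocks.}
Suppose that each client $v$ has an independent exponential variable $\tau_v$ of rate $w_v$. We say that $u$ is \emph{earlier} than $v$ if $\tau_u<\tau_v$. In a set $C$ of total weight $w(C)$, the earliest client is $u$ with probability $w_u/w(C)$. The earliest clock is exponential of rate $w(C)$ and is independent of which client holds it. Given that client and its clock, the other clocks in $C$ exceed it by independent exponentials with their original rates.

\paragraph{Notation.}
Logarithms have base 2, and TV denotes total variation distance. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, which remains valid when the divergence is measured in bits. In Lemmas~\ref{lem:count}--\ref{lem:lists}, constants hidden by $O(\cdot)$ depend only on $z$.

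\section{Clustering in Constant Rounds}

The algorithm has three steps of communication. The clients first broadcast random clocks. Each client then broadcasts a score, which estimates the loss if its neighborhood had to be served by an earlier client. The scores define a pool of candidates, and each client finally reports its distances to a few members of the pool.

Let $\phi(v)$ be a candidate nearest to $v$. If $|F|\le k$, we open $F$. If there are at most $k$ clients, we open $\phi(v)$ for each of them. Both solutions are optimal, so we assume that neither case holds. In particular, $\OPT>0$. The constants $\Gamma$ and $\ell$ below depend only on $z$ and $\eps$.

\begin{algorithm}[H]
\caption{\textsc{ScoreAndSelect}}
\begin{algorithmic}[1]
\STATE Each node broadcasts its weight and whether it is a candidate. Each client $v$ draws and broadcasts an exponential clock $\tau_v$ of rate $w_v$.
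\STATE Each client $v$ computes the distance $D_v$ to its nearest earlier client and the total weight $M_v$ at distance less than $D_v$ from $v$. It broadcasts $\phi(v)$ and its score
$\sigma_v=D_v^z\cdot\max\{1/\tau_v,\,M_v\}$. The earliest client has score $\infty$.
\STATE Let $A$ be the image under $\phi$ of the $k$ highest-scoring clients. Let $\sigma^*$ be the $(k+1)$-st highest score, and let $P=\{\phi(v):\sigma_v\ge\sigma^*/\Gamma\}$. Each client broadcasts its nearest point of $A$ and a \emph{list} of its $\min\{\ell,|P|\}$ nearest points of $P$, with their distances.
\STATE Let $H$ be the undirected graph formed by these distances, and let $\cost_H$ be the cost measured with shortest paths in $H$. Every node outputs the lexicographically first $S\subseteq F$ with $|S|\le k$ that minimizes $\cost_H(S)$.
\end{algorithmic}
\end{algorithm}

By the triangle inequality, $\cost(S)\le\cost_H(S)$. It therefore suffices to show that $H$ contains a good solution.

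Clocks are transmitted as floating-point numbers of $O(\log n)$ bits, rounded upward. Except with probability $1/n$, the exponents fit and rounding creates no ties. We analyze the algorithm with the exact order of the clocks. About the rounded value in a score, we use only that it lies in $[\tau_v,2\tau_v]$.

\subsection{Counting High Scores}

Let $\nu(s)$ be the number of clients of score at least $s$. In the next lemma it is essential that $|X|$ has coefficient one.

\begin{lemma}\label{lem:count}
For every fixed nonempty $X\subseteq V$ and $s>0$,
\[
\E\bigl[\max\{0,\nu(s)-|X|\}\bigr]\le 2^{z+1}\cost(X)/s .
\]
\end{lemma}
\begin{proof}
Call the earliest client in a cluster of $X$ its \emph{leader}. There are at most $|X|$ leaders, so it suffices to count non-leaders. Fix a client $v$ in a cluster $C$, and put
\[
q_v=\sum_{u\in C}\frac{w_u}{w(C)}\,d(u,v)^z .
\]
We treat the two terms of the score separately.

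If the leader is $u\ne v$, then $D_v\le d(u,v)$. The first term then reaches $s$ only if $\tau_v\le d(u,v)^z/s$. Given $u$ and $\tau_u$, the difference $\tau_v-\tau_u$ is exponential of rate $w_v$, so this has probability at most $w_vd(u,v)^z/s$. Averaging over $u$ gives at most $w_vq_v/s$.

For the second term, let $r$ be the least distance from $v$ to another client for which the set $Q$ of clients at distance less than $r$ from $v$ satisfies $r^zw(Q)\ge s$. If there is no such $r$, the second term of a non-leader $v$ cannot reach $s$. Otherwise it reaches $s$ only if $D_v\ge r$, that is, if $v$ is the earliest client of $Q$. If $v$ is also a non-leader, then the earliest client of $C\cup Q$ lies outside $Q$. These last two events are independent, so both occur with probability
\[
\frac{w_v}{w(Q)}\cdot\frac{w(C\setminus Q)}{w(C\cup Q)}
\le\frac{w_v}{s}\cdot\frac{r^z\,w(C\setminus Q)}{w(C)}
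\le\frac{w_vq_v}{s}.
\]

Finally, if $x$ is the center of $C$, then $d(u,v)^z\le2^{z-1}(d(u,x)^z+d(v,x)^z)$. Hence $\sum_vw_vq_v\le2^z\cost(X)$. \qed
\end{proof}

\subsection{The Price of a Center}

We next define two quantities that are used only in the analysis. Let $T$ be the least positive integer such that $\OPT_{k-T}>2^z\OPT$, and let $\mu=\OPT/T$. Then $T\le k$, and there is a set $X_0$ with
\begin{equation}\label{eq:X0}
|X_0|\le k-T+1,\qquad \cost(X_0)\le2^z\OPT .
\end{equation}
Fix an optimal solution $O$ with exactly $k$ centers. For $o\in O$, let $C_o$ be its cluster, $W_o$ the weight of this cluster, and $c_o$ its contribution to $\OPT$. Let $\Delta_o$ be the distance from $o$ to the nearest other center of $O$, with $\Delta_o=0$ if $k=1$. Call $o$ \emph{cheap} if $W_o\Delta_o^z\le\mu$. From now on, $0<\delta\le3^{-z}/2$.

\begin{lemma}\label{lem:price}
(i) Fewer than $4T$ centers of $O$ are cheap.
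(ii) Let $t=\lfloor\delta(T-1)\rfloor$. Every $S\subseteq F$ of size $k$ has a subset $S'$ of size $k-t$ with $\cost(S')\le(1+O(\delta))\cost(S)$.
\end{lemma}
\begin{proof}
(i) Suppose that at least $4T$ centers are cheap. Mark each center of $O$ independently with probability $1/2$. In expectation, at least $T$ cheap centers are marked while their nearest other center is not. Fix such a marking and close exactly $T$ of these centers. Sending each affected cluster to its nearest other center gives total cost at most $2^{z-1}(\OPT+T\mu)=2^z\OPT$. This contradicts the definition of $T$.

(ii) For each $x\in X_0$, protect a center of $S$ nearest to $x$. Every client $v$ has a protected center within distance $2d(v,X_0)+d(v,S)$. At least $T-1$ centers are unprotected. Close $t$ of them uniformly at random. Each client loses its center with probability at most $\delta$, so the expected increase in cost is $O(\delta)(\cost(X_0)+\cost(S))=O(\delta)\cost(S)$. \qed
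\end{proof}

\subsection{A Good Solution Among the High Scores}

A random client from each optimal cluster gives ratio $\beta^z$ in expectation. We show that little is lost by moving each such client to one of high score. Only $O(T)$ clusters need to move on average, although $k$ may be much larger than $T$.

\begin{lemma}\label{lem:good}
The set $\{\phi(v):\sigma_v\ge\delta\mu\}$ has a subset $S^*$ of size at most $k$ such that
\[
\bigl(\E[\cost(S^*)]\bigr)^{1/z}\le\bigl(\beta+O(\delta^{1/z})\bigr)\OPT^{1/z}.
\]
\end{lemma}
\begin{proof}
Consider a nonempty cluster $C_o$ and let $u_0$ be its leader. Let $u_{i+1}$ be the nearest client to $u_i$ that is earlier than $u_i$, with ties broken by ID. This chain ends at the earliest client, whose score is infinite. Let $u'$ be the first member of the chain with score at least $\delta\mu$. Put $\phi(u')$ in $S^*$, and let $L_o=d(u_0,u')$.

\emph{The length of a move.} Condition on $u_0$ and its clock. To find $u_{i+1}$, scan the clients in order of distance from $u_i$, asking whether each is earlier than $u_i$. Reveal a clock only at the first positive answer. Members of $C_o$ and previously scanned clients are already known to answer no. All other clocks are still unconditioned. Thus the revealed clock is an exponential conditioned to lie below $\tau_{u_i}$. Its density is decreasing, so its mean is at most $\tau_{u_i}/2$.

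Set $\tau_{u_i}=0$ past the end of the chain. Conditioning only on the identity of $u_0$, we get $\E[\tau_{u_i}\mid u_0]\le2^{-i}/W_o$. A client $u$ of score below $\delta\mu$ has $D_u\le(2\delta\mu\tau_u)^{1/z}$. By Minkowski's inequality,
\begin{equation}\label{eq:move}
\E[W_oL_o^z\mid u_0]\le2\delta\mu\Bigl(\sum_{i\ge0}2^{-i/z}\Bigr)^z=O(\delta\mu).
\end{equation}

\emph{The number of moves.} The \emph{core} of $C_o$ consists of its clients within distance $\Delta_o/10$ of $o$. Call $o$ \emph{safe} if it is not cheap, $c_o\le\mu/(2\cdot10^z)$, and $u_0$ is in the core. Safety depends on the clocks only through the identity of $u_0$. If $o$ is not cheap, the fraction of $W_o$ outside the core is at most
\[
\frac{10^zc_o}{W_o\Delta_o^z}\le\frac{10^zc_o}{\mu}.
\]
By Lemma~\ref{lem:price}(i) and $\sum_oc_o=T\mu$, the expected number of unsafe centers is at most $4T+2\cdot10^zT+10^zT$.

Suppose that $o$ is safe. Every client within distance $\Delta_o/3$ of $u_0$ is at distance less than $\Delta_o/2$ from $o$, and so belongs to $C_o$. Hence $D_{u_0}>\Delta_o/3$. The core has weight at least $W_o/2$ and lies within distance $\Delta_o/5$ of $u_0$. Therefore
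\[
\sigma_{u_0}\ge\frac{W_o\Delta_o^z}{2\cdot3^z}\ge\delta\mu,
\]
and $L_o=0$. Together with (\ref{eq:move}), this gives $\E[\sum_oW_oL_o^z]=O(\delta\mu T)=O(\delta)\OPT$.

\emph{The cost.} For $v\in C_o$,
\[
d(v,\phi(u'))\le d(v,u_0)+d(u_0,F)+2L_o\le d(v,o)+(\beta-1)\,d(u_0,o)+2L_o .
\]
Here we used $d(u_0,F)=0$ when $F=V$, and $d(u_0,F)\le d(u_0,o)$ in general. Since $\E[W_o\,d(u_0,o)^z]=c_o$, the lemma follows from Minkowski's inequality, applied jointly over the clocks and the weighted clients. \qed
\end{proof}

\subsection{Choosing Centers from Short Lists}

\begin{lemma}\label{lem:lists}
For every $\gamma\ge1$ there is an $\ell=\ell(\gamma,\delta)$ with the following property. If $|P|\le k+\gamma T$ and $S^*\subseteq P$ has size at most $k$, then some $S\subseteq P$ of size at most $k$ satisfies $\cost_H(S)\le(1+O(\delta))\cost(S^*)$.
\end{lemma}
\begin{proof}
If $|P|\le k$, take $S=P$. Otherwise extend $S^*$ within $P$ to size $k$, and apply Lemma~\ref{lem:price}(ii) to obtain $S'$ of size $k-t$. Let $U=P\setminus S'$. Since $T\le2(t+1)/\delta$, we have $|U|\le\gamma'(t+1)$, where $\gamma'=2\gamma/\delta+1$. Set $\ell=\lceil4\gamma'\ln(1/\delta)\rceil$, and note that $\ell\ge4\gamma'$.

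If the list of $v$ meets $S'$, then $d_H(v,S')=d(v,S')$. Call the other clients \emph{stranded}. The list of a stranded client $v$ consists of $\ell$ points of $U$. The distance $r_v$ to the farthest of these is at most $d(v,S')$.

If no client is stranded, take $S=S'$. This includes the case $t\le1$, in which $|U|<\ell$. Otherwise let $t'=\lfloor t/2\rfloor\ge(t+1)/4$. We add two sets of at most $t'$ points to $S'$.

First, scan the stranded clients in nondecreasing order of $r_v$. Select a client if its list is disjoint from the lists selected so far, and put one point of each selected list in $Y_1$. Then $|Y_1|\le|U|/\ell\le t'$. The list of every stranded $v$ meets the list of a selected $u$ with $r_u\le r_v$. Hence $d_H(v,Y_1)\le3r_v$.

Second, let $Y_2$ consist of $t'$ independent uniform samples from $U$. It misses the list of a given stranded client with probability at most $\exp(-t'\ell/|U|)\le\delta$. When it meets the list of $v$, we have $d_H(v,Y_2)\le r_v$.

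Thus $S=S'\cup Y_1\cup Y_2$ has size at most $k$, and $\E[\cost_H(S)]\le(1+3^z\delta)\cost(S')$. \qed
\end{proof}

\subsection{Combining the Steps}

The nodes do not know $\mu$. We show that either $\sigma^*$ estimates it within a constant factor, or $A$ is already a good solution.

\begin{theorem}\label{thm:upper}
Fix $z$ and $\eps\in(0,1)$. There is a constant-round algorithm on the broadcast congested clique, with $O(\log n)$-bit messages and unrestricted local computation, that outputs at most $k$ candidates whose cost is at most $(\beta^z+\eps)\OPT$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
Choose $\delta$ small enough that Lemma~\ref{lem:good} gives $\E[\cost(S^*)]\le(\beta^z+\eps/4)\OPT$, and that the factor in Lemma~\ref{lem:lists} is at most $(\beta^z+\eps)/(\beta^z+\eps/2)$. Define
\[
\eta=\frac{\eps}{16(\beta^z+1)},\quad a=\frac{2^{2z+1}}{\eta},\quad
\Gamma=\frac a\delta,\quad \gamma=\frac{2^{z+1}\Gamma}{\delta\eta},\quad \ell=\ell(\gamma,\delta).
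\]
We may assume $n\ge1/\eta$, since otherwise the whole input can be broadcast in constant rounds. Consider three events:
\begin{itemize}
\item[(a)] $\cost(S^*)\le(\beta^z+\eps/2)\OPT$;
\item[(b)] $\nu(a\mu)\le k$;
\item[(c)] $\nu(\delta\mu/\Gamma)\le k+\gamma T$.
\end{itemize}
By Markov's inequality, (a) has probability at least $4\eta$. If (b) fails, then $\nu(a\mu)-|X_0|\ge T$ by (\ref{eq:X0}). By Lemma~\ref{lem:count}, this has probability at most $2^{2z+1}\OPT/(a\mu T)=\eta$. The same lemma with $X=O$ shows that (c) fails with probability at most $\eta$. So with probability at least $\eta$, all three events hold and the rounding of clocks succeeds. Assume that this happens.

If $\sigma^*<\delta\mu$, then all clients of score at least $\delta\mu$ are among the $k$ highest. Hence $S^*\subseteq A$, and $\cost_H(A)=\cost(A)\le\cost(S^*)$.

Otherwise, (b) gives $\delta\mu\le\sigma^*<a\mu$. The threshold $\sigma^*/\Gamma$ then lies in $[\delta\mu/\Gamma,\,\delta\mu)$. Hence $S^*\subseteq P$, and (c) gives $|P|\le k+\gamma T$, so Lemma~\ref{lem:lists} applies.

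In both cases the output has $\cost_H$ at most $(\beta^z+\eps)\OPT$. One execution takes $O(\ell)$ rounds. We run $\lceil5/\eta\rceil$ independent executions and keep the output with the least value of $\cost_H$ in its own graph. \qed
\end{proof}

Only Line~4 needs more than polynomial time. A sequential $\rho$-approximation for the instance on $H$ can be used there instead, at the cost of a factor $\rho$ in the ratio.

\subsection{Many Executions in Parallel}

With point-to-point messages, $O(\log n)$ executions fit in constant rounds. As in~\cite{HPS}, we give each execution its own receiver and pack membership bits from all executions into one message.

\begin{theorem}\label{thm:whp}
For every constant $c$, on the point-to-point congested clique with unrestricted local computation, the guarantee of Theorem~\ref{thm:upper} can be achieved in constant rounds with probability at least $1-n^{-c}$.
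\end{theorem}
\begin{proof}
First assume shared randomness. Once the weights are known, the clocks need no communication. Weights, candidate flags and the points $\phi(v)$ are broadcast once. Assign a distinct coordinator to each of $O(\log n)$ executions.

Each client sends its scores to the respective coordinators. Each coordinator tells every node whether it belongs to $A$ and to $P$, and each node broadcasts the $O(\log n)$ bits that it received. Clients then send the data of Line~3 to the respective coordinators. The coordinators execute Line~4 and broadcast their values of $\cost_H$. The best coordinator informs its centers, which announce themselves. With enough executions, the failure probability is at most $n^{-c}/2$.

We remove the shared randomness by Newman's argument~\cite{New}. There are $2^{\mathrm{poly}(n)}$ inputs. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(n)$ random strings has failure fraction at most $n^{-c}$ on every input. All nodes compute the first such list, and one node broadcasts a random index into it. \qed
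\end{proof}

\section{Finding Planted Facilities Takes Many Rounds}

The lower bound comes from a game on a bipartite graph of \emph{facilities} and \emph{clients}. Every node knows the IDs on each side and its own adjacency vector. A protocol may use shared randomness. It outputs a set $S$ of facilities as a function of the broadcast messages and that randomness.

Fix an integer $m\ge2$. An instance has $k$ \emph{planted} facilities. If $S$ contains $x$ of them, its \emph{payoff} is
\[
\frac1k\max\Bigl\{0,\ x-\frac{|S|}{\sqrt m}\Bigr\}\in[0,1].
\]
We construct distributions $\mathcal D_i$ on which every $i$-round protocol with short messages has a small expected payoff. The induction has two steps. We first isolate one embedded copy of $\mathcal D_{i-1}$, and then eliminate the first round of communication.

\subsection{The Hard Distribution}

An instance of $\mathcal D_0$ has $m$ facilities and $m$ clients, called \emph{base clients}. One uniformly random facility is planted and is adjacent to all clients. There are no other edges.

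Let $n_i$ and $k_i$ be the numbers of nodes and of planted facilities in $\mathcal D_i$. For $i\ge1$, write $N=n_{i-1}$ and $p=N^{25}$, and construct $\mathcal D_i$ as follows. All random choices are independent.

\begin{enumerate}
\item Take $p$ disjoint instances $G_1,\ldots,G_p$ from $\mathcal D_{i-1}$. Their nodes are called \emph{inner}. Their planted facilities and base clients are those of the new instance.
\item For each inner client $e$, add $N^7$ facilities, the \emph{decoys} of $e$. Join each of them to $e$ with probability $1/2$. \emph{Block} $b$ consists of $G_b$ and the decoys of its clients.
\item Add $N^{21}$ clients, called \emph{masks}. Join each mask to each facility with probability $1/2$.
\item Assign IDs by a uniformly random permutation on each side. Denote this assignment by $\pi$.
\end{enumerate}

\begin{lemma}\label{lem:structure}
We have $n_i\le(2m)^{34^i}$, and every instance of $\mathcal D_i$ has the following properties.
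\begin{itemize}
\item[(i)] The neighborhoods of the planted facilities partition the $k_im$ base clients into sets of size $m$.
\item[(ii)] Every other facility is adjacent to at most one base client.
\item[(iii)] At most $k_i$ clients are not base clients.
\end{itemize}
\end{lemma}
\begin{proof}
The size bound follows from $n_i\le N^{25}(N+N^8)+N^{21}\le N^{34}$. Inner facilities gain no base neighbors, and a decoy has at most one. This gives (i) and (ii). At level $i$, the ratio of non-base clients to base clients grows by at most $n_{i-1}^{-4}$. These increments sum to less than $1/m$, which gives (iii). \qed
\end{proof}

Let $\val_i(B)$ be the greatest expected payoff on $\mathcal D_i$ of an $i$-round protocol with $B$-bit messages. In the next two subsections we assume
\begin{equation}\label{eq:range}
1\le i\le N,\qquad \log N\le B\le N .
\end{equation}
We fix a protocol that attains $\val_i(B)$. By averaging, we may take it to be deterministic.

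\subsection{Isolating One Block}

Let $X_b$ consist of $G_b$ and all other edges incident to block $b$, described before IDs are assigned. The variables $\pi,X_1,\ldots,X_p$ are independent. Write the transcript $\Pi$ as a sequence of \emph{groups} $\Pi_1,\Pi_2,\ldots$ of messages. Each round contributes one group per block, followed by one group for the masks.

The \emph{$b$-isolated experiment} draws $\pi$ and $X_b$, and then generates the groups in order. The groups of block $b$ are computed by the protocol. Every other group is sampled from its true conditional distribution given only $\pi$ and the preceding groups. Here and below, we make an arbitrary choice if asked to condition on an event of probability zero.

\begin{lemma}\label{lem:isolate}
On average over $b$, the distributions of $(\pi,X_b,\Pi)$ in the real and the $b$-isolated experiments have TV distance at most $1/N$.
\end{lemma}
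\begin{proof}
Condition on $\pi$ throughout. Let $\mathrm{KL}_b$ be the divergence of the real distribution from the isolated one. A group of block $b$ is determined by $X_b$ and the preceding groups. By the chain rule,
\[
\mathrm{KL}_b=\sum_{g\text{ not of block }b}\mathbf I(X_b;\Pi_g\mid\Pi_{<g})
=\mathbf I(X_b;\Pi)-\sum_{g\text{ of block }b}\mathbf H(\Pi_g\mid\Pi_{<g}).
\]
Since the $X_b$ are independent,
$\sum_b\mathbf I(X_b;\Pi)\le\mathbf H(\Pi)=\sum_g\mathbf H(\Pi_g\mid\Pi_{<g})$.
When we sum over $b$, only the groups of the masks remain. Hence $\sum_b\mathrm{KL}_b\le N^{21}Bi\le N^{23}$. By Pinsker's inequality and concavity, the average distance is at most $\sqrt{N^{23}/p}=1/N$. \qed
\end{proof}

\subsection{Eliminating the First Round}

We need a standard fact: a short message barely reacts to a few randomly placed input bits. Statements of this kind are used for the broadcast clique in~\cite{CG}.

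\begin{lemma}\label{lem:hide}
Let $g:\{0,1\}^M\to\{0,1\}^B$, let $y$ be uniform in $\{0,1\}^M$, and fix $h\le M/2$ bit values. Form $y'$ by writing these values into $h$ uniformly random distinct positions of $y$. On average over the positions, the distributions of $g(y')$ and $g(y)$ have TV distance at most $h\sqrt{B/M}$.
\end{lemma}
\begin{proof}
Overwrite the positions one at a time. At each stage, at least $M/2$ coordinates are still independent and uniform. Their mutual informations with the output sum to at most $B$, so the average is at most $2B/M$. Fixing a uniform bit to either value changes the output distribution by the same TV distance. This distance equals the distance between the joint distribution of the bit and the output and the product of their marginals. Pinsker's inequality bounds its average by $\sqrt{B/M}$. Sum over the $h$ stages. \qed
\end{proof}

\begin{lemma}\label{lem:eliminate}
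Under (\ref{eq:range}), $\val_i(B)\le\val_{i-1}(4B)+6/N$.
\end{lemma}
\begin{proof}
The payoff of $S$ is at most the average over $b$ of the payoff of its restriction to $G_b$. By Lemma~\ref{lem:isolate}, there is a $b$ for which this restriction has expected payoff at least $\val_i(B)-1/N$ in the $b$-isolated experiment. We show how the nodes of an instance $G\sim\mathcal D_{i-1}$ can simulate that experiment, with $G_b=G$, in $i-1$ rounds.

\emph{First messages.} Give each node of block $b$ a \emph{window} of IDs. The window of an inner client consists of its own decoys and all inner facilities of the block. The window of a facility consists of the masks and all inner clients of the block. A node's adjacency vector is zero outside its window. Inside the window it is uniformly random, except at the positions of the inner nodes, which hold the node's \emph{inner row}.

The \emph{null distribution} of a node is the distribution of its first message when its whole window is filled with uniform bits. It depends only on the node's ID and on its window as a set. Given these, the positions of the inner nodes form a uniformly random tuple in the window. So Lemma~\ref{lem:hide} applies to every fixed inner row. On average over $\pi$, the TV distance between the true and the null distribution of the first message is at most
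\begin{equation}\label{eq:null}
N\sqrt{B/N^7}\le N^{-2}\ \text{ for an inner client},\qquad
N\sqrt{B/N^{21}}\le N^{-9}\ \text{ for a facility}.
\end{equation}

\emph{The simulation.} The nodes of $G$ proceed as follows.
\begin{enumerate}
\item Using shared randomness, they draw $\pi$. They then draw the first messages of all nodes of block $b$ independently from their null distributions.
\item Each inner facility samples its edges to the masks, conditioned on its inner row and its assigned message.
\item For each inner client $e$, the shared randomness contains a separate list of $2^{3B}$ uniform vectors of edges to the decoys of $e$. Client $e$ takes the first vector that, together with its inner row, produces its assigned message. If there is none, it takes the last vector.
\item The inner nodes now know their full adjacency vectors. In the first round of the simulation, they broadcast their \emph{second} messages. Each inner client appends the $3B$-bit index of its chosen vector.
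\item Everyone now knows the inner row of every decoy. Using shared randomness, they sample each decoy's edges to the masks, conditioned on this row and on its assigned first message. Everyone can then compute all messages of the decoys, including their second messages.
\item Rounds $3,\ldots,i$ are simulated one by one. The output is the restriction of the protocol's output to $G$.
\end{enumerate}
As soon as the messages of block $b$ in a round are known, the other groups of that round are sampled from shared randomness, as in the isolated experiment. This is early enough, because a message of block $b$ depends only on $\pi$, $X_b$ and earlier rounds. If $i=1$, the output is already determined by Step~1 and this sampling. So the simulation uses $i-1$ rounds and messages of at most $4B$ bits.

\emph{The error.} Compare it with the following exact way to generate $X_b$ given $G$ and $\pi$. Draw each inner client's first message from its true distribution, and take the first consistent vector from an infinite list. Then draw each facility's first message from its true distribution given its inner row, and sample its edges to the masks conditionally. Couple the two procedures one choice at a time.

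By (\ref{eq:null}), the messages of the inner clients differ with probability at most $1/N$. Now consider the list of one inner client. If its possible messages have true probabilities $p_1,p_2,\ldots$, the exact procedure goes beyond position $2^{3B}$ with probability
\[
\sum_jp_j(1-p_j)^{2^{3B}}\le2^B/2^{3B}\le N^{-2}.
\]
Over all inner clients, this contributes at most $1/N$.

Given $G$, an inner facility has one possible inner row and a decoy has two. There are thus at most $N+2N^8\le3N^8$ pairs of a facility and a possible row. Summing (\ref{eq:null}) over these pairs, the messages of the facilities differ with probability at most $3/N$.

Except with probability $5/N$, the procedures therefore produce the same $X_b$ and the same first messages. They can then be continued identically. Since payoffs lie in $[0,1]$, the lemma follows. \qed
\end{proof}

\begin{theorem}\label{thm:game}
If $B\ge\log n_R$ and $4^RB\le m$, then $\val_R(B)\le7/\sqrt m$.
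\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:eliminate} for $i=R,\ldots,1$, with message size $4^{R-i}B$ at level $i$. The hypotheses imply (\ref{eq:range}) each time. The total loss is at most $\sum_i6/n_{i-1}\le6/m$. With zero rounds on $\mathcal D_0$, the output is independent of the planted facility. A positive payoff requires that $S$ contain this facility and that $|S|<\sqrt m$. This has probability at most $1/\sqrt m$. \qed
\end{proof}

\section{Lower Bounds for Clustering and MFL}

We now turn the game into a metric in which a solution with few planted facilities leaves almost every client at distance $\beta$.

\begin{theorem}\label{thm:lower}
Fix $z$ and $\eps\in(0,1)$. There is a constant $c>0$ for which the following holds. Suppose that an $r$-round broadcast algorithm, with shared randomness and messages of $B\ge\log n$ bits, solves one of these problems with probability at least $\eps$ on every $n$-node input:
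\begin{itemize}
\item[(a)] $(2^z-\eps)$-approximate clustering with $F=V$ and weights in $\{1,n\}$;
\item[(b)] $(3^z-\eps)$-approximate clustering with designated candidates and unit-weight clients;
\item[(c)] $(3-\eps)$-approximate bipartite MFL with a uniform opening cost.
\end{itemize}
Then $4^rB\ge c\,n^{34^{-(r+1)}}$. In particular, $r=\Omega(\log\log n)$ if $B$ is polylogarithmic, and $B=n^{\Omega(1)}$ if $r$ is constant.
\end{theorem}
\begin{proof}
Add one round in which the centers announce themselves. Put $R=r+1$ and $m=\lfloor n^{34^{-R}}/2\rfloor$. Suppose that the claimed inequality fails. If $c$ is small enough, then $4^RB\le m$, and $m$ exceeds any prescribed constant. Below, $o(1)$ refers to growing $m$.

Draw an instance from $\mathcal D_R$ and let $k=k_R$. By Lemma~\ref{lem:structure}, it has at most $n$ nodes. Pad it to $n$ nodes with isolated facilities, which everyone can simulate. Let $\beta=2$ in case (a) and $\beta=3$ otherwise, and let $z=1$ in case (c). Distinct nodes on the same side are at distance 2. A client and a facility are at distance 1 if they are adjacent, and at distance $\beta$ otherwise. This is a metric, and each node can compute its distances from its adjacency vector.

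In case (a), all nodes are candidates. The clients of the game have weight $n$, the facilities have weight 1, and we divide all costs by $n$. In cases (b) and (c), the facilities are the candidates and have weight zero. In case (c), the opening cost is $\lceil m^{3/4}\rceil$.

By Lemma~\ref{lem:structure}, opening the planted facilities costs at most $(1+o(1))km$ in every case. A successful output $S$ has $|S|\le4km^{1/4}$. In cases (a) and (b) this follows from $|S|\le k$, and in case (c) it follows from the opening cost.

Suppose that $S$ contains $x$ planted facilities. Each other member of $S$ is at distance less than $\beta$ from at most one base client. Hence
\[
\beta^z(km-xm-|S|)\le\cost(S)\le(\beta^z-\eps)(1+o(1))km .
\]
It follows that $x/k\ge\eps/\beta^z-o(1)$. Also $|S|/(k\sqrt m)=o(1)$. The restriction of $S$ to the facilities of the game therefore has payoff at least $\eps/(2\beta^z)$. So $\val_R(B)\ge\eps^2/(2\beta^z)$, which contradicts Theorem~\ref{thm:game} for large $m$. \qed
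\end{proof}

\section{Conclusion}

For weighted instances with unrestricted local computation, the infimum of the ratios achievable in constant broadcast rounds is $2^z$ when every node is a candidate, and $3^z$ with designated candidates. These thresholds are the same for logarithmic and polylogarithmic messages. With designated candidates, they exceed the ratios known for $k$-median and $k$-means in sequential polynomial time, so constant-time broadcast has a provable cost in accuracy.

Three questions remain. Our lower bound does not cover instances in which every node is both a candidate and a client of unit weight, and a ratio below $2^z$ may be possible there. We do not know whether $\Omega(\log\log n)$ is the right bound on the number of rounds just below the thresholds. Finally, it would be useful to reach the thresholds with polynomial local computation.

\end{document}
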